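# An Elementary Analysis of Discrete $L^2$ Projection on Univariate Polynomials with Random Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the main theorem of Migliorati, Nobile, von Schwerin and Tempone on least-squares polynomial approximation from random, noise-free evaluations. The $m$ points are drawn independently on a compact interval from a density bounded above and away from zero. The theorem says that if $m/\log((m+1)/\alpha)$ exceeds an explicit multiple of the squared degree, then with probability at least $1-\alpha$ the weighted $L^2$ error is bounded by the best uniform error, up to a logarithmic factor. We obtain it with the original constants, and without order statistics, estimates for derivatives of polynomials, or matrix concentration. The proof runs one sweep of a Kaczmarz iteration through the sample and applies one quadratic inequality twice. It also shows that the upper bound on the density is not needed.

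**Keywords** Approximation theory · Discrete least squares · Random sampling · Stability · Kaczmarz iteration

**Mathematical Subject Classification** 41A10 · 41A25 · 65D10

## 1 Introduction

Let $\phi$ be a function of a random parameter $Y$ with density $\rho$, and suppose that $\phi$ can be evaluated exactly at $m$ independent copies of $Y$. A common way to build a surrogate for $\phi$, for instance in uncertainty quantification, is to fit a polynomial of degree at most $w$ to these values by least squares. One then needs to know how large $m$ must be for the fit to be nearly as accurate as the best polynomial of that degree.

Migliorati, Nobile, von Schwerin and Tempone [10, Theorem 3] answered this question on a compact interval, for densities bounded above and away from zero. Up to logarithmic factors, a sample of size proportional to $w^2$ makes the $L^2_\rho$ error at most the best $L^\infty$ error, with high probability. For uniform sampling, Xu and Zhang [15] showed that the exponent 2 cannot be lowered without losing stability.

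The difficulty is to bound the continuous $L^2_\rho$ norm of all polynomials at once by their discrete norm on the sample. We know of two ways to do this. The proof in [10] estimates the spacings of the ordered sample and builds a random covering of the interval. It then controls the quadrature error on each cell and invokes an $L^2$ inequality for the derivative of a polynomial.

The second way, due to Cohen, Davenport and Leviatan [5], applies the matrix Chernoff inequality to the empirical Gram matrix. It gives more, namely a two-sided equivalence of the norms with absolute constants, and it has become the standard argument (see [6]). It is short because the work is done by the matrix inequality, whose usual proofs rest on the Golden–Thompson inequality [1] or on Lieb's concavity theorem [14].

The aim of this note is to prove the theorem of [10] with neither set of tools. We try to reconstruct a polynomial from its sampled values by making one correction at each point, starting from zero. Expanding a square shows two things:

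- With high probability, the reconstruction is close to the polynomial, simultaneously for all polynomials in the space.
- For every sample, the norm of the reconstruction is controlled by the sampled values.

The triangle inequality then compares the two norms. Apart from Cauchy–Schwarz, the only outside facts used are Markov's inequality for a nonnegative random variable and the orthogonality relations and uniform bound of the Legendre polynomials.

The ingredients have a history in other fields. The iteration is a relaxed form of Kaczmarz's method [9], and its contraction in mean square is the argument of Strohmer and Vershynin [12]. The one-step inequality is the energy estimate of the least-mean-squares algorithm [3, 8]. Our deterministic bound on the reconstruction is a variant of a lemma of Sen on products of orthogonal projections [11, Lemma 2]. A related inequality of Gao [7] is used in [2] to bound spectral gaps from below. Our contribution is to combine these estimates into a proof of stability for random least squares, which we have not found in the literature. Proposition 1 and Lemma 1 are standard (see [10, Proposition 1 and Remark 1]), and we include their proofs.

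The note is organized as follows. Section 2 defines the discrete projection, and Sect. 2.1 reduces its error to a comparison of norms. Section 3 states the main theorem. Section 3.1 gives a pointwise bound for polynomials, Sect. 3.2 contains the new argument, and Sect. 3.3 checks the constants. Section 4 draws some conclusions.

## 2 The Discrete $L^2$ Projection on a Random Sample

Let $\rho$ be a probability density on a Borel set $\Gamma\subset\mathbb R^d$, and let $\mathbf Y=(Y_1,\dots,Y_m)$, $m\ge1$, consist of independent points with density $\rho$. For a bounded measurable function $f:\Gamma\to\mathbb R$ we write

$$
\|f\|_{L^2_\rho}^2=\int_\Gamma f^2\rho\,dy,\qquad
\|f\|_{\mathbf Y}^2=\frac1m\sum_{i=1}^m f(Y_i)^2,\qquad
\|f\|_{L^\infty}=\sup_\Gamma|f|.
$$

The first two quantities are at most $\|f\|_{L^\infty}^2$.

Let $V$ be the span of bounded measurable functions $\psi_1,\dots,\psi_n$ that are orthonormal in $L^2_\rho$. The discrete projection of $\phi$ on $V$ is

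$$
\Pi^{\mathbf Y}\phi=\operatorname*{argmin}_{v\in V}\|\phi-v\|_{\mathbf Y}.
$$

The minimizer will be unique on all the events that we consider.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$. The Frobenius norm of a matrix is $\|R\|_F=(\sum_j|Re_j|^2)^{1/2}$, and it satisfies $|Rx|\le\|R\|_F|x|$. As in [5], we set

$$
\Psi(y)=(\psi_1(y),\dots,\psi_n(y))^T,\qquad K=\sup_{y\in\Gamma}|\Psi(y)|^2 .
$$

If $v\in V$ has coefficient vector $x\in\mathbb R^n$, then $v(y)=\Psi(y)\cdot x$, and orthonormality gives

$$
\mathbb E\big[(\Psi(Y_i)\cdot x)^2\big]=\|v\|_{L^2_\rho}^2=|x|^2. \tag{1}
$$

### 2.1 Quasi-optimality of a Stable Projection

**Proposition 1** *Suppose that, for a given sample and some $S>0$, we have $\|v\|_{L^2_\rho}^2\le S\|v\|_{\mathbf Y}^2$ for all $v\in V$. Then, for every bounded measurable $\phi$, the minimizer $\Pi^{\mathbf Y}\phi$ is unique and*

$$
\|\phi-\Pi^{\mathbf Y}\phi\|_{L^2_\rho}\le(1+\sqrt S)\inf_{v\in V}\|\phi-v\|_{L^\infty}.
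$$

*Proof* By hypothesis $\|\cdot\|_{\mathbf Y}$ is a norm on $V$. Hence $\Pi^{\mathbf Y}$ is well defined, and it is the orthogonal projection on $V$ for the discrete inner product. In particular it is linear, fixes $V$, and does not increase $\|\cdot\|_{\mathbf Y}$. For $v\in V$ and $g=\phi-v$ we therefore have

$$
\|\phi-\Pi^{\mathbf Y}\phi\|_{L^2_\rho}
=\|g-\Pi^{\mathbf Y}g\|_{L^2_\rho}
\le\|g\|_{L^2_\rho}+\sqrt S\,\|\Pi^{\mathbf Y}g\|_{\mathbf Y}
\le(1+\sqrt S)\|g\|_{L^\infty}. \qquad\square
$$

## 3 Error Analysis on an Interval

Now let $\Gamma$ be a compact interval of length $|\Gamma|>0$. We take $V=\mathbb P_w$, the space of polynomials of degree at most $w\ge0$, so that $n=w+1$. We write $\Pi_w^{\mathbf Y}$ for the discrete projection.

**Assumption 1** *The density satisfies $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$ on $\Gamma$.*

We state the main theorem first and prove it in Sect. 3.3.

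**Theorem 1** ([10, Theorem 3]) *Let Assumption 1 hold, let $\phi$ be bounded and measurable, and let $\alpha\in(0,1)$. If*

$$
\frac{2m\rho_{\min}}{3\log((m+1)/\alpha)}\ge\frac{8\sqrt3\,w^2}{|\Gamma|}, \tag{2}
$$

*then*

$$
\Pr\left(\|\phi-\Pi_w^{\mathbf Y}\phi\|_{L^2_\rho}\le\left(1+\sqrt{\frac{3\rho_{\max}}{\rho_{\min}}\log\frac{m+1}{\alpha}}\right)\inf_{v\in\mathbb P_w}\|\phi-v\|_{L^\infty}\right)\ge1-\alpha. \tag{3}
$$

### 3.1 A Pointwise Bound on $\mathbb P_w$

**Lemma 1** *If $\rho\ge\rho_{\min}>0$ on $\Gamma$, then $K\le n^2/(\rho_{\min}|\Gamma|)$ for $V=\mathbb P_w$.*

*Proof* The Legendre polynomials $P_k$, mapped affinely to $\Gamma$, satisfy $|P_k|\le1$ on $\Gamma$ and $\int_\Gamma P_jP_k\,dy=\delta_{jk}|\Gamma|/(2k+1)$; see [13]. For $v=\sum_{k=0}^wc_kP_k$ and $y\in\Gamma$, the Cauchy–Schwarz inequality gives

$$
v(y)^2\le\sum_{k=0}^w(2k+1)\sum_{k=0}^w\frac{c_k^2}{2k+1}
=\frac{n^2}{|\Gamma|}\int_\Gamma v^2
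\le\frac{n^2}{\rho_{\min}|\Gamma|}\|v\|_{L^2_\rho}^2 .
$$

Apply this to the polynomial with coefficient vector $\Psi(y)$, for which $v(y)=\|v\|_{L^2_\rho}^2=|\Psi(y)|^2$. $\square$

### 3.2 Comparison of $\|\cdot\|_{L^2_\rho}$ with $\|\cdot\|_{\mathbf Y}$

The next result is the core of the note. It holds for any $\Gamma$, $\rho$ and $V$ as in Sect. 2.

**Theorem 2** *Let $\alpha\in(0,1)$ and $\ell=\log(6n/\alpha)$. If $m\ge K\ell$, then with probability at least $1-\alpha$,*

$$
\|v\|_{L^2_\rho}^2\le3\ell\,\|v\|_{\mathbf Y}^2\qquad\text{for all }v\in V.
$$

*Proof* Put $a_i=\Psi(Y_i)$ and $\eta=\ell/m$, so that $\eta|a_i|^2\le1$. For $z\in\mathbb R^n$, $c\in\mathbb R$ and $s=a_i\cdot z$, expanding the square gives

$$
|z+\eta(c-s)a_i|^2\le|z|^2+2\eta(c-s)s+\eta(c-s)^2=|z|^2+\eta\,(c^2-s^2). \tag{4}
$$

Define the random matrices

$$
R_0=I,\qquad R_i=(I-\eta\,a_ia_i^T)R_{i-1},\quad i=1,\dots,m .
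$$

We apply (4) twice.

*Step 1: $R_m$ is small.* Fix $x\in\mathbb R^n$. With $z=R_{i-1}x$ and $c=0$, inequality (4) reads

$$
|R_ix|^2\le|R_{i-1}x|^2-\eta\,(a_i\cdot R_{i-1}x)^2 .
$$

Since $a_i$ is independent of $R_{i-1}$, (1) gives

$$
\mathbb E|R_ix|^2\le(1-\eta)\,\mathbb E|R_{i-1}x|^2\le e^{-\eta}\,\mathbb E|R_{i-1}x|^2 .
$$

Iterating and summing over $x=e_1,\dots,e_n$, we get $\mathbb E\|R_m\|_F^2\le ne^{-\ell}=\alpha/6$. By Markov's inequality, the event $\Sigma=\{\|R_m\|_F^2\le1/6\}$ has probability at least $1-\alpha$.

*Step 2: $I-R_m$ is controlled by the sampled values.* Fix any sample and any $v\in V$, with coefficient vector $x$. Take $z=x-R_{i-1}x$ and $c=a_i\cdot x=v(Y_i)$. Then $c-s=a_i\cdot R_{i-1}x$, so $z+\eta(c-s)a_i=x-R_ix$. Thus (4) gives

$$
|x-R_ix|^2\le|x-R_{i-1}x|^2+\eta\,v(Y_i)^2 .
$$

Summing over $i$ yields $|x-R_mx|^2\le\ell\,\|v\|_{\mathbf Y}^2$.

On $\Sigma$ we therefore have, for every $v\in V$,

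$$
\|v\|_{L^2_\rho}=|x|\le|x-R_mx|+|R_mx|\le\sqrt\ell\,\|v\|_{\mathbf Y}+\frac{1}{\sqrt6}\|v\|_{L^2_\rho}.
$$

The result follows because $1-1/\sqrt6>1/\sqrt3$. $\square$

*Remark 1* The vectors $x_i=x-R_ix$ satisfy $x_0=0$ and

$$
x_i=x_{i-1}+\eta\big(v(Y_i)-a_i\cdot x_{i-1}\big)a_i .
$$

This is the Kaczmarz reconstruction of $v$ described in the introduction. It is only a device for the proof, and the approximation being analyzed is still the least-squares projection.

Lemma 1, Theorem 2 and Proposition 1 together give the following estimate, which needs no upper bound on $\rho$.

**Corollary 1** *Let $\rho\ge\rho_{\min}>0$ on the interval $\Gamma$, let $n=w+1$, and let $\alpha\in(0,1)$. If*

$$
m\ge\frac{n^2}{\rho_{\min}|\Gamma|}\log\frac{6n}{\alpha}, \tag{5}
$$

*then with probability at least $1-\alpha$, simultaneously for all bounded measurable $\phi$,*

$$
\|\phi-\Pi_w^{\mathbf Y}\phi\|_{L^2_\rho}\le\left(1+\sqrt{3\log\frac{6n}{\alpha}}\right)\inf_{v\in\mathbb P_w}\|\phi-v\|_{L^\infty}. \tag{6}
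$$

### 3.3 Proof of Theorem 1

Only the constants remain to be compared.

*Proof of Theorem 1* Put $L=\log((m+1)/\alpha)$, so that $L\ge\log2>3/5$. If $w=0$, the two norms agree on $\mathbb P_0$, and Proposition 1 applies to every sample with $S=1\le3L$.

If $w\ge1$, then $w\ge n/2$, and (2) gives

$$
m\ge\frac{12\sqrt3\,w^2}{\rho_{\min}|\Gamma|}\,L\ge\frac{5n^2}{\rho_{\min}|\Gamma|}\,L. \tag{7}
$$

We have $\rho_{\min}|\Gamma|\le\int_\Gamma\rho=1$, $n\ge2$ and $L>3/5$, so (7) implies $m\ge6n$. Hence $\log(6n/\alpha)\le L$. It follows that (7) implies (5), and that (6) holds with $L$ in place of $\log(6n/\alpha)$.

In both cases we obtain (3), since $\rho_{\max}/\rho_{\min}\ge1$. $\square$

*Remark 2* The closing display of [10, Sect. 3.3] has $3/2$ where the statement (3) has $3$. Our argument gives this constant too. Theorem 2 holds with $6$ replaced by $30$ and $3$ by $3/2$, because $(1-1/\sqrt{30})^{-2}<3/2$. For $w\ge1$, (7) gives $m\ge20w^2\log(m+1)$. This forces first $m\ge14$, then $m\ge54$, and then $m\ge60w^2\ge30n$, as required. For $w=0$ it suffices that $\frac32\log2>1$.

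*Remark 3* Let $\Gamma\subset\mathbb R^d$ be a compact box of volume $|\Gamma|$, with $\rho\ge\rho_{\min}>0$. Let $V$ be spanned by the monomials indexed by a downward closed set $\Lambda\subset\mathbb N_0^d$ of cardinality $n$. It is proved in [4] that $\sum_{\nu\in\Lambda}\prod_{q=1}^d(2\nu_q+1)\le n^2$. With this inequality, the proof of Lemma 1 applies to the tensorized Legendre polynomials, and Corollary 1 holds for $V$. Estimates of this kind are obtained in [4] from the matrix Chernoff inequality.

## 4 Conclusions

We have proved the main theorem of [10], with its original hypothesis and constants, from the elementary inequality (4) and a pointwise bound for Legendre polynomials. The argument also removes the factor $\rho_{\max}/\rho_{\min}$ from the estimate. For $w\ge1$, it lowers the required sample size to (5) and replaces $\log((m+1)/\alpha)$ by $\log(6(w+1)/\alpha)$.

Theorem 2 is one-sided and keeps a logarithm in the stability constant, so it does not recover the two-sided bound of [5]. Theorem 1 does not need that stronger bound.

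## References

1. R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48:569–579, 2002.
2. A. Anshu, I. Arad, and T. Vidick. A simple proof of the detectability lemma and spectral gap amplification. arXiv:1602.01210, 2016.
3. N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 7:604–619, 1996.
4. A. Chkifa, A. Cohen, G. Migliorati, F. Nobile, and R. Tempone. Discrete least squares polynomial approximation with random evaluations – application to parametric and stochastic elliptic PDEs. *ESAIM Math. Model. Numer. Anal.*, 49:815–837, 2015.
5. A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13:819–834, 2013.
6. F. Dai, E. Kosov, and V. Temlyakov. A survey of sampling discretization of integral and uniform norms. arXiv:2603.02459, 2026.
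7. J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 92:052331, 2015.
8. B. Hassibi, A. H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Process.*, 44:267–280, 1996.
9. S. Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. *Bull. Int. Acad. Polon. Sci. Lett. A*, 35:355–357, 1937.
10. G. Migliorati, F. Nobile, E. von Schwerin, and R. Tempone. Analysis of discrete $L^2$ projection on polynomial spaces with random evaluations. *Found. Comput. Math.*, 14:419–456, 2014.
11. P. Sen. Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802, 2011.
12. T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15:262–278, 2009.
13. G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, Providence, fourth edition, 1975.
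14. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
15. Z. Xu and X. Zhang. Stability of least squares approximation under random sampling. arXiv:2407.10221, 2024.
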